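# The Effective Range of Shortest Path Networks on Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest path networks aggregate directly from all nodes up to $k$ hops away, so that $L$ layers reach distance $Lk$. We show that their statistically useful range can be much smaller. We consider any bounded-degree graph without long induced cycles. Hidden node labels follow any pairwise Markov random field with bounded alphabet and bounded interactions, and each node carries an arbitrary noisy observation of its label. The network may use arbitrary nonlinearities, provided that each hop is aggregated by a commutative and associative operation on $W$ bits, such as a sum or a maximum. For every fixed $\delta>0$, we prove that its prediction at a node can be simulated *exactly*, in joint law with the label of that node, from the features within distance $O(L\log(kW))$ and a random $\delta$-fraction of the other labels there. This radius is optimal up to a constant when $\log W\le k\le W^{O(1)}$, and the extra labels cannot be omitted. In semi-supervised classification, it follows that the network gains at most $\delta$ over the best predictor of this radius, on average over the label rate. The proof rests on a pinning lemma with exponential decay, which needs no homogeneity and no weak-signal assumption.

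## 1 Introduction

Message passing neural networks (MPNNs) move information across one edge per layer. Distant evidence therefore requires many layers, and is compressed repeatedly on the way, a problem known as *over-squashing* [2]. A prominent remedy is to let distant nodes communicate directly, according to their distance [1, 3, 4]. Abboud, Dimitrov and Ceylan [1] formalize this idea as *shortest path message passing neural networks (SP-MPNNs)*, which aggregate separately over the nodes at each distance $1,\dots,k$. In their analysis, a signal at distance $r$ arrives after $\lceil r/k\rceil$ layers.

This leaves a basic question open: *how much of the evidence that arrives can be used?* A sum over a distant neighborhood pools weak signals well, but it forgets how they are arranged. Later layers may recover some of this arrangement, since all nodes exchange such sums adaptively. Jacobian bounds do not decide the question, because a prediction can be sensitive to an input without becoming more accurate.

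In this paper, we answer the question for label prediction in Markov random fields with bounded interactions, on bounded-degree tree-like graphs. Our contributions are the following:

- We prove a *locality theorem* for $L$-layer SP-MPNNs with commutative $W$-bit aggregation. Everything that such a network extracts from beyond radius $O(L\log(kW))$ can be replaced by an arbitrarily small, fixed fraction of nearby labels (Theorem 1). The interactions and the feature distributions may vary freely across the graph.
- We show that radius $\Omega(L\min\{k,\log W\})$ is necessary, already on trees (Theorem 2).
- We bound the benefit of long-range aggregation in semi-supervised classification. On homogeneous trees of height $h$, we determine the exact limiting accuracy of networks with $L\log(kW)=o(h)$, for all but countably many label rates. It equals what MPNNs of constant size can approach (Theorem 3).

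Complete proofs are given in the appendix.

## 2 Shortest Path Message Passing Neural Networks

Let $G=(V,E)$ be a finite connected graph with shortest path distance $\rho$, and let $\mathcal N_i(x)=\{y:\rho(x,y)=i\}$. To include a global readout, we set $\mathcal N_*(x)=V$. Each node $x$ starts from its feature, $\mathbf h_x^{(0)}=f_x$. An *$(L,k,W)$-network* computes, for $t=1,\dots,L$,
$$
\mathbf h_x^{(t)}=\mathsf{COM}_{t,x}\big(\mathbf h_x^{(t-1)},\mathsf{AGG}_{x,1},\dots,\mathsf{AGG}_{x,k},\mathsf{AGG}_{x,*}\big),
\qquad
\mathsf{AGG}_{x,i}=\sum_{y\in\mathcal N_i(x)}\phi_{t,i,y}\big(\mathbf h_y^{(t-1)}\big).
$$
Each sum is taken in a commutative monoid with at most $2^W$ elements, which may depend on $t$ and $i$.

The states have unrestricted size. The functions $\mathsf{COM}$ and $\phi$ are arbitrary, and may depend on the graph and on the node. The model thus allows node identifiers and positional encodings.

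On an $n$-node graph, sum, mean and maximum aggregation of $d$-dimensional messages with $p$-bit entries have $W=O(d(p+\log n))$. This covers the shortest path networks of [1] with fixed-point messages. Attention whose keys take $K$ values is covered by keeping one sum per key, which multiplies $W$ by $K$. Our bounds are therefore uninformative for unrestricted softmax attention with long keys, as in a general Graphormer [3].

## 3 Label Prediction on Tree-Like Graphs

**Tasks.** A *$(\Delta,q,\eta)$-task*, with $\Delta,q\ge2$ and $\eta\in(0,1]$, consists of a graph of maximum degree at most $\Delta$, a target node $o$, and hidden labels $\sigma\in[q]^V$ with law
$$
\Pr(\sigma)\propto\prod_{x\in V}\psi_x(\sigma_x)\prod_{xy\in E}\psi_{xy}(\sigma_x,\sigma_y),
$$
where all potentials take values in $[\eta,1]$. Given $\sigma$, the features are independent, and the law of $f_x$ depends only on $x$ and $\sigma_x$. Features range over finite sets of any size, and may be blank, noisy or fully informative. The *accuracy* of a network is $\Pr(\mathbf h_o^{(L)}=\sigma_o)$.

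A *$\delta$-survey* reveals the label of each node other than $o$ independently with probability $\delta$.

**Graphs.** A *tree-partition of width $s$* divides $V$ into nonempty bags of size at most $s$, indexed by a tree, such that every edge lies within a bag or joins adjacent bags. We root the tree at the bag of $o$, and write $V_{\le R}$ for the union of the bags of depth at most $R$. The following is a standard property of layering partitions [8].

**Proposition 1.** *If $G$ has maximum degree at most $\Delta$ and no induced cycle longer than $c\ge3$, then it has a tree-partition of width at most $\Delta^{c/2+3}$ in which $V_{\le R}$ is the ball of radius $R$ around $o$, for every $R$. For trees, the width is $1$.*

Graphs of bounded degree and bounded treewidth also have tree-partitions of bounded width [9]. Theorems 1 and 3(a) apply to them, although $V_{\le R}$ is then a set of $2^{O(R)}$ nodes that need not be a ball.

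## 4 The Range of Shortest Path Message Passing

### 4.1 Information Propagation: A Locality Theorem

**Theorem 1.** *For all $\Delta,q,\eta,s$, there is a constant $C$ with the following property. Consider a $(\Delta,q,\eta)$-task with a tree-partition of width $s$, an $(L,k,W)$-network, and $\delta\in(0,1/2]$. Let*
$$
R=\big\lceil C\,L\,\delta^{-s}\log(kW/\delta)\big\rceil .
$$
*There is a randomized procedure that sees only the features in $V_{\le R}$ and a $\delta$-survey of $V_{\le R}$, and whose output $\tilde{\mathbf h}$ is such that $(\sigma_o,\tilde{\mathbf h})$ and $(\sigma_o,\mathbf h_o^{(L)})$ have the same law.*

The simulation has no error, so the comparison holds for every loss function. It is a statement about information: the procedure knows the task and the network, and its running time is unrestricted. The size of the graph does not appear in $R$. For instance, if $k$ and $W$ are polylogarithmic in $n$, then each layer adds $O(\log\log n)$ to the range.

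### 4.2 Optimality of the Range

The survey cannot be removed from Theorem 1. Consider symmetric binary labels on a regular tree of height $h$, with features only at the leaves. Above the Kesten–Stigum threshold, the majority of the leaf labels predicts the root with an advantage independent of $h$ [10, 11]. One layer with $k=h$ and $W=O(h)$ computes this majority, while the ball of radius $O(\log h)$ contains no informative feature. Long-range aggregation can thus supply a missing initial signal. By Theorem 1, a sparse survey supplies at least as much.

In general, however, a survey does not capture all distant evidence, and the radius cannot be reduced.

**Theorem 2.** *There are constants $\Delta,q,\eta$ and $\delta_*>0$ such that the following holds for all $L,k\ge1$ and $W\ge9600$. Let $h=L\min\{k,\lfloor\log_{400}(W/24)\rfloor\}$. There is a $(\Delta,q,\eta)$-task on a tree for which:*

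1. *some $(L,k,W)$-network has accuracy at least $0.99$;*
2. *every predictor that sees only the features within distance $h-1$ of $o$ and a $\delta$-survey, with $\delta\le\delta_*$, has accuracy at most $0.01$.*

Hence, for small fixed $\delta$ and $\log W\le k\le W^{O(1)}$, the worst-case range is $\Theta(L\log W)$.

### 4.3 Accuracy in Semi-Supervised Classification

Suppose now that the input already contains a $p$-survey, as in semi-supervised node classification. Let $\mathrm{SP}(p)$ be the supremum of the accuracies of $(L,k,W)$-networks. Let $\mathrm{Loc}_R(p)$ be the best accuracy obtainable from the inputs in $V_{\le R}$. In this setting, we can compare the two *on the same input*.

**Theorem 3.**

*(a) Under the assumptions of Theorem 1, and with the same $R$,*
$$
\int_0^1\max\{0,\ \mathrm{SP}(p)-\mathrm{Loc}_R(p)\}\,dp\le\delta .
$$

*(b) Consider complete trees of fixed arity and height $h\to\infty$, with the root as target. Fix a positive root distribution, a positive transition matrix for all edges, and a feature channel for all internal nodes. The feature channels at the leaves are arbitrary. For $j<h$, $\mathrm{Loc}_j(p)$ does not depend on $h$; let $A(p)$ be its limit as $j\to\infty$. If $L,W\to\infty$ and $L\log(kW)=o(h)$, then, for all but countably many $p$,*
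$$
\mathrm{SP}(p)\longrightarrow A(p).
$$
*For every $\varepsilon>0$, accuracy $A(p)-\varepsilon$ is attained with $k=1$ and with $L,W$ independent of $h$.*

The Bayes accuracy can be far above $A(p)$. In the task of Theorem 2, with $p\le\delta_*$, it is at least $0.99$, while $A(p)\le0.01$.

### 4.4 Outline of the Argument

The proof of Theorem 1 has three parts.

First, a commutative $W$-bit sum of noisy terms is almost linear: its response to changing two terms is bounded by a product of two weights, and these weights are square-summable. Over $O(\log(kW))$ levels of the tree, the nonlinear effects fade, and only the linear response remains.

Second, we make this linear response decay exponentially by revealing labels. The usual pinning argument [22, 23] only shows that conditional correlations are summable. We strengthen it with *feedback*: the rate at which a label is revealed grows with the information already available about it. Each node on a path then amplifies the growth of information along that path. Since information is bounded, the correlations must decay exponentially.

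Third, we eliminate the layers one at a time. Each elimination moves a cut toward the target, and charges the information that crosses it to the survey.

## 5 Related Work

Over-squashing was identified in [2], and has mostly been studied through Jacobians [1, 5, 6]. Loukas [7] derives depth and width lower bounds from communication across edges, which multi-hop layers bypass. Baranwal [20] analyzes a hop-weighted classifier on sparse contextual block models, and relates the value of a larger radius to the Kesten–Stigum ratio.

The closest results concern broadcasting on trees. Mossel and Peres [12] show that the label counts at the leaves are asymptotically useless below the Kesten–Stigum threshold, although reconstruction may still be possible [13]. Janson and Mossel [14] obtain the same threshold for very noisy observations, and sparse surveys are studied in [15]. Jain et al. [19] treat bottom-up message passing with bounded memory. Moitra, Mossel and Sandon [16] prove $\mathsf{NC}^1$-hardness for a particular channel, which gives a conditional depth lower bound. Huang and Mossel [18], following [17], rule out low-degree polynomials below the threshold, and hence shallow networks with bounded-degree polynomial activations.

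The last two bounds allow arbitrary wiring and zero transition probabilities, which ours does not. In return, Theorem 1 is unconditional, allows arbitrary nonlinearities, and holds at every signal strength, for inhomogeneous models and for graphs with cycles.

El Alaoui and Montanari [21] show that local algorithms with a small survey are nearly optimal on amenable graphs. This can fail on trees of exponential growth, as Theorem 2 illustrates, so our proof has to use the architecture. It borrows the derivative identity behind pinning [22], and the general scheme of round elimination [24].

## 6 Summary and Outlook

For Markov random fields with bounded interactions on bounded-degree tree-like graphs, a layer of commutative shortest path aggregation extends the useful range by $O(\log(kW))$, up to a sparse survey. The theorem does not address deterministic tasks, such as the Proximity benchmark of [1]. Its extension to planar graphs and to unrestricted attention remains open, as does the optimal dependence on $\delta$.

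## A Proof of Proposition 1

For each $i\ge0$ and each component $K$ of the subgraph induced by $\{x:\rho(o,x)\ge i\}$, take the bag $K\cap\mathcal N_i(o)$. For $i\ge1$, its parent is the bag of the component at level $i-1$ that contains $K$. This is a tree-partition in which depth equals distance from $o$. On a tree, all bags are singletons.

Let $x,y$ share a bag at level $i\ge1$, and let $x',y'$ be neighbors of $x,y$ at level $i-1$. If $x',y'$ are equal or adjacent, then $\rho(x,y)\le3$. Otherwise $i\ge2$. Take a shortest $x'$–$y'$ path with interior in $K$, and a shortest one with interior in the ball of radius $i-2$. No edge joins the two interiors, so the paths form an induced cycle, and $\rho(x',y')\le c/2$. In both cases $\rho(x,y)\le c/2+2$, so the bag has at most $\Delta^{c/2+3}$ nodes. ∎

## B Proof of Theorem 1

Recall that we must reproduce the joint law of $(\sigma_o,\mathbf h_o^{(L)})$ from the features and a $\delta$-survey in the bags of depth $O(L\delta^{-s}\log(kW/\delta))$. Implicit constants depend only on $\Delta,q,\eta,s$.

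### B.1 Setup

Let $T$ be the tree of the partition. We write $u,v,w,z$ for its nodes, $B_v$ for the bag of $v$, and $T_v$ for the subtree rooted at $v$. Let $\tau_v$ and $f_v$ be the tuples of labels and features in $B_v$. Put
$$
b=s\Delta,\qquad m=q^{-s}\eta^{s(\Delta+1)},\qquad \kappa=m^b,\qquad \alpha=m^2,\qquad \delta_0=\delta^s .
$$
Since $G$ is connected, every node of $T$ has at most $b$ children. The variables $\tau_v$ form a Markov chain along $T$. Given all other labels, each value of $\tau_v$ has probability at least $m$. Hence all marginal probabilities, and all entries of the transition matrix $M_v$ from the parent of $v$ to $v$, are at least $m$. In particular, $\tau_v$ takes at most $1/m$ values.

We will choose a depth $R_0$, and *rates* $\delta_v\le\delta_0$ for the nodes of depth $1,\dots,R_0$. Independently for each such node, let $Y_v=\tau_v$ with probability $\delta_v$, and $Y_v=\bot$ otherwise. These variables can be obtained by thinning a $\delta$-survey, which reveals an entire non-root bag with probability at least $\delta_0$. Define the observations recursively by
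$$
O_v=(f_v,Y_v,N_v),\qquad N_v=(O_z)_{z\text{ child of }v},
$$
where $N_v$ is empty at depth $R_0$. Each child changes a likelihood ratio by a factor of at most $1/m$, so
$$
\Pr(N_v=\cdot\mid\tau_v=a)\ge\kappa\,\Pr(N_v=\cdot\mid\tau_v=a')\qquad\text{for all }a,a'. \tag{1}
$$
Given $N_u$ and $\tau_u$, the labels below $u$, down to depth $R_0$, form a Markov chain with transition matrices
$$
\hat M_v(a,e)\propto M_v(a,e)\Pr(O_v\mid\tau_v=e).
$$
All rows are well defined, and
$$
\hat M_v(a,\cdot)\ge\alpha\,\hat M_v(a',\cdot)\qquad\text{for all }a,a'. \tag{2}
$$

We write $\|\cdot\|$ for the $\ell^1$ norm. The *Dobrushin coefficient* of a stochastic matrix $K$ is $\operatorname{dob}(K)=\frac12\max_{a,a'}\|K(a,\cdot)-K(a',\cdot)\|$. It is submultiplicative, and $\|\xi K\|\le\operatorname{dob}(K)\|\xi\|$ whenever the entries of $\xi$ sum to zero.

For an ancestor $w$ of $v$, at distance $|wv|$ in $T$, let $d(w,v)$ be the coefficient of the product of the matrices $\hat M$ along the path from $w$ to $v$. By (2), $d(w,v)\le(1-\alpha)^{|wv|}$.

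### B.2 Commutative Sums Are Almost Linear

Convolution $*$ of signed measures on a commutative monoid is commutative and associative, and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$. In Sections B.2 and B.3, $\prod$ denotes convolution. We fix a commutative monoid with at most $2^{\bar W}$ elements, where $\bar W\ge1$, and set $\Theta=32\alpha^{-3}\bar W$.

**Lemma 1.** *For each $i$ in a finite set, let $(\nu_i^a)_a$ be a finite family of probability measures with $\nu_i^a\ge\alpha\nu_i^{a'}$ for all $a,a'$. There are numbers $\beta_i\ge0$ with $\sum_i\beta_i^2\le\Theta$ such that, for all $i\ne j$ and all choices of superscripts,*
$$
\Big\|(\nu_i^a-\nu_i^{a'})*\prod_{l\ne i}\nu_l^{a_l}\Big\|\le\beta_i,
\qquad
\Big\|(\nu_i^a-\nu_i^{a'})*(\nu_j^e-\nu_j^{e'})*\prod_{l\ne i,j}\nu_l^{a_l}\Big\|\le\beta_i\beta_j .
$$

*Proof.* Choose one member $\nu_i$ of each family. For a set $S$ of indices, define
$$
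\nu_S=\prod_{l\in S}\nu_l,\qquad F_i(S)=\max_{a,a'}\big\|(\nu_i^a-\nu_i^{a'})*\nu_{S\setminus\{i\}}\big\| .
$$
Let $\mathbf S$ contain each index independently with probability $\alpha/2$, and put $\beta_i^2=2\,\mathbb E F_i(\mathbf S)^2$.

**The sum of squares.** Fix $S$. Draw $\zeta_l\sim\nu_l$ independently, and let $\zeta=\sum_{l\in S}\zeta_l$. For $i\in S$, the bound $\nu_i^a\le\nu_i/\alpha$ and Pinsker's inequality give
$$
\|(\nu_i^a-\nu_i)*\nu_{S\setminus\{i\}}\|
\le\alpha^{-1}\,\mathbb E\big\|\operatorname{law}(\zeta\mid\zeta_i)-\operatorname{law}(\zeta)\big\|
\le\alpha^{-1}\sqrt{2I(\zeta_i;\zeta)} .
$$
By independence, $\sum_{i\in S}I(\zeta_i;\zeta)$ is at most the entropy of $\zeta$, and hence at most $\bar W$. Thus $\sum_{i\in S}F_i(S)^2\le8\alpha^{-2}\bar W$. Since $F_i(\mathbf S)$ is independent of the event $i\in\mathbf S$, taking expectations gives $\sum_i\beta_i^2\le\Theta$.

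**The two inequalities.** Write each remaining factor as
$$
\nu_l^{a_l}=\tfrac\alpha2\nu_l+\tfrac\alpha2\nu_l+(1-\alpha)\tilde\nu_l,
$$
where $\tilde\nu_l$ is a probability measure. Their convolution is then an average of measures $\nu_{\mathbf S_1}*\nu_{\mathbf S_2}*\tilde\nu$, with $\tilde\nu$ a probability measure. Each of the disjoint sets $\mathbf S_1,\mathbf S_2$ contains every remaining index independently with probability $\alpha/2$.

The first norm is therefore at most $\mathbb EF_i(\mathbf S_1)\le\beta_i$. By commutativity, the second is at most $\mathbb E[F_i(\mathbf S_1)F_j(\mathbf S_2)]$. In this case, $\mathbf S_1$ has the law of $\mathbf S\setminus\{i\}$ conditioned on $j\notin\mathbf S$, an event of probability at least $1/2$. So $\mathbb EF_i(\mathbf S_1)^2\le\beta_i^2$, and likewise for $j$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 The Information in One Sum

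Fix integers $\ell\ge1$ and $r\ge\ell+2$. The *block* at $u$ consists of the levels $D_0=\{u\},D_1,\dots,D_r$ of $T_u$, some of which may be empty. Its *interior* is $D_1\cup\dots\cup D_{r-1}$. Define
$$
\Gamma_u=\sum_{w\in D_\ell}\ \sum_{v\in D_{r-1}\cap T_w}d(w,v)^2,
\qquad
\gamma_u=(1-\alpha)^\ell\Big(2\sqrt{b\Theta\Gamma_u}+\frac{b\Theta}{\alpha}\Big).
$$

**Lemma 2.** *Run a chain with fixed matrices $\hat M_v$ satisfying (2) in the block at $u$. Given the labels, let each $v\in D_r$ independently emit a monoid element whose law depends only on $v$ and $\tau_v$. Let $\mu_u^a$ be the law of the sum of these elements when $\tau_u=a$. Then $\|\mu_u^a-\mu_u^{a'}\|\le\gamma_u$ for all $a,a'$.*

*Proof.* Consider the sum emitted within $T_v$. Let $\mu_v^a$ be its law when $v$ has label $a$, and $\nu_v^a$ its law when the parent of $v$ has label $a$. Then
$$
\nu_v^a=\sum_e\hat M_v(a,e)\mu_v^e,\qquad \mu_w^a=\prod_{z\text{ child of }w}\nu_z^a\quad(w\notin D_r).
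$$
By (2), Lemma 1 applies to the measures $\nu_v^a$ on each level $D_1,\dots,D_r$ separately. It gives numbers $\beta_v$ whose squares sum to at most $\Theta$ on each level.

For $w\in D_j$ with $j\le r-1$, and a vector $\xi$ whose entries sum to zero, put
$$
\Phi_w(\xi)=\max_{(a_{w'})}\Big\|\Big(\sum_a\xi(a)\mu_w^a\Big)*\prod_{w'\in D_j\setminus\{w\}}\mu_{w'}^{a_{w'}}\Big\| .
$$
The last product has one factor $\nu_z$ for each $z\in D_{j+1}$ that is not a child of $w$.

Order the children of $w$, fix a label $a_0$, and let $\partial_z^a=\nu_z^a-\nu_z^{a_0}$. Telescoping twice gives
$$
\mu_w^a=\mu_w^{a_0}+\sum_z\partial_z^a*\prod_{z'\ne z}\nu_{z'}^{a_0}
+\sum_{z<z'}\partial_z^a*\partial_{z'}^a*\prod_{z''<z}\nu_{z''}^{a}*\prod_{z''>z,\ z''\ne z'}\nu_{z''}^{a_0},
$$
where all indices range over the children of $w$. Multiply by $\xi(a)$ and sum over $a$. The first term vanishes. In the second, $\sum_a\xi(a)\partial_z^a=\sum_e(\xi\hat M_z)(e)\mu_z^e$, and every other factor $\nu_{z'}$ on that level is a mixture of the measures $\mu_{z'}^e$. Lemma 1 bounds the third term. Hence, for $j\le r-2$,
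$$
\Phi_w(\xi)\le\sum_z\Phi_z(\xi\hat M_z)+\frac b2\|\xi\|\sum_z\beta_z^2 .
$$
For $j=r-1$, telescoping once gives $\Phi_w(\xi)\le\|\xi\|\sum_z\beta_z$.

Let $\Phi_w^*$ be the maximum of $\Phi_w(\xi)$ over differences $\xi$ of two standard basis vectors. Iterating from level $\ell$, and then using Cauchy–Schwarz, we obtain
$$
\sum_{w\in D_\ell}\Phi_w^*
\le2\sum_{w\in D_\ell}\sum_{v\in D_{r-1}\cap T_w}d(w,v)\sum_{z\text{ child of }v}\beta_z+b\Theta\sum_{i\ge0}(1-\alpha)^i
\le2\sqrt{b\Theta\Gamma_u}+\frac{b\Theta}\alpha .
$$

Finally, couple the chains started from $a$ and $a'$ edge by edge. Children agree if their parents do, and otherwise agree with probability at least $\alpha$. Each $w\in D_\ell$ then disagrees with probability at most $(1-\alpha)^\ell$. Changing the label of $w$ changes $\prod_{w\in D_\ell}\mu_w^{\tau_w}$ by at most $\Phi_w^*$ in norm. Summing over $w$ and taking expectations proves the lemma. ∎

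### B.4 Pinning with Exponential Decay

**Lemma 3.** *There are constants $c_0,H>0$, depending only on $m$ and $b$, with the following property. Fix a block within depth $R_0$, and fix all rates below its interior. There are rates $\delta_v(\theta)\in[0,\delta_0]$ for the interior nodes, indexed by $\theta\in[0,1]$, such that every interior node $w$ satisfies*
$$
\int_0^1\sum_v(1+c_0\delta_0)^{|wv|-1}\,\mathbb E_\theta\, d(w,v)^2\,d\theta\le\frac{H}{c_0\delta_0},
$$
*where $v$ ranges over the proper descendants of $w$ in the interior.*

*Proof.* Let $I_w=I(\tau_w;N_w)$ and $H=1+\ln(1/m)$, so that $0\le I_w\le H$. The quantity $I_w$ is a multilinear function of the rates of the proper descendants of $w$. Its partial derivatives are
$$
J(w,v):=\frac{\partial I_w}{\partial\delta_v}=I(\tau_w;\tau_v\mid N_w^{-v}),
$$
where $N_w^{-v}$ is $N_w$ with $Y_v$ deleted.

**A product bound.** We claim that there is a constant $C_1$ such that, for all rates and every chain $w=v_0,v_1,\dots,v_j=v$ of successive proper descendants,
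$$
\mathbb E\,d(w,v)^2\le\prod_{i=1}^j C_1J(v_{i-1},v_i). \tag{3}
$$

We use an elementary fact. If two probability vectors are multiplied entrywise by the same function with values in $[\kappa,1]$ and then normalized, their $\ell^1$ distance grows by a factor of at most $2/\kappa$. Applying this to the rescaled reciprocal function shows that it also shrinks by a factor of at most $2/\kappa$.

Let $z$ be the child of $w$ toward $v$. The *segment data* of $(w,v)$ consist of $f_v$ together with all observed features and survey entries in $T_z\setminus T_v$. Let $d_0(w,v)$ be the Dobrushin coefficient of the matrix
$$
\Pr(\tau_v=\cdot\mid\tau_w=\cdot,\ \text{segment data}).
$$
Conditioning on all of $N_w^{-v}$ reweights each row by the likelihood of $N_v$. By (1), this changes the coefficient by a factor of at most $2/\kappa$ in either direction. The resulting coefficient equals $d(w,v)$ if $Y_v=\bot$, and otherwise $d(w,v)=0$. Therefore
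$$
d(w,v)\le(2/\kappa)\,d_0(w,v). \tag{4}
$$

Given $N_w^{-v}$, each value of $\tau_w$ has probability at least $m\kappa$, by (1) with $\delta_v=0$. Apply Pinsker's inequality to the two most distant rows, comparing each with the conditional law of $\tau_v$. This gives
$$
J(w,v)\ge m\kappa\,(\kappa/2)^2\,\mathbb E\,d_0(w,v)^2. \tag{5}
$$

Given $\tau_{v_0},\dots,\tau_{v_j}$, the segment data of the pairs $(v_{i-1},v_i)$ are independent. The law of each depends only on its two endpoint labels, and every pair of such labels has probability at least $m^2$. Thus
$$
\mathbb E\prod_i d_0(v_{i-1},v_i)^2\le\prod_i m^{-2}\,\mathbb E\,d_0(v_{i-1},v_i)^2 .
$$
Together with $d(w,v)\le\prod_id(v_{i-1},v_i)$, (4) and (5), this proves (3) with $C_1=(2/\kappa)^4/(m^3\kappa)$.

**Feedback.** Define the interior rates from the bottom up by
$$
\delta_v(\theta)=\frac{\delta_0}2\Big(\theta+\frac{I_v(\theta)}H\Big).
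$$
This is well defined, since $I_v$ depends only on rates strictly below $v$. The rates are polynomials in $\theta$, with values in $[0,\delta_0]$. The chain rule gives
$$
I_w'=\sum_vJ(w,v)\,\frac{\delta_0}2\Big(1+\frac{I_v'}H\Big),
$$
where $v$ ranges over the interior proper descendants of $w$.

Unroll this recursion into a sum over chains $w=v_0,\dots,v_j$ with $j\ge1$. All terms are nonnegative. With $c_0=1/(2HC_1)$, the bound $H\ge1$ and (3) yield
$$
I_w'\ge\sum_{\text{chains}}\Big(\frac{\delta_0}{2H}\Big)^j\prod_{i=1}^jJ(v_{i-1},v_i)
\ge\sum_{\text{chains}}(c_0\delta_0)^j\,\mathbb E_\theta\,d(w,v_j)^2 .
$$
Exactly $\binom{|wv|-1}{j-1}$ chains with $j$ steps end at $v$. By the binomial theorem,
$$
I_w'\ge c_0\delta_0\sum_v(1+c_0\delta_0)^{|wv|-1}\,\mathbb E_\theta\,d(w,v)^2 .
$$
The lemma follows from $\int_0^1I_w'\,d\theta\le H$. ∎

### B.5 Absorbing Rare Leaks

The network may leak a label with a probability that depends on the observations. An independent survey entry can pay for such a leak.

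**Lemma 4.** *Given a label $a$, let $N$ have law $Q^a$, where $Q^a\ge\kappa Q^{a'}$ for all $a,a'$. Let $g$ take values in $[0,1]$, with $\mathbb E_{Q^a}g\le\kappa\delta_0$ for all $a$. Let $Y=a$ with probability $\delta_0$, independently of $N$, and let $Y'=a$ with probability $g(N)$; each equals $\bot$ otherwise. There is a randomized map, not depending on $a$, that turns the law of $(N,Y)$ into the law of $(N,Y')$ for every $a$.*

*Proof.* Write $\varepsilon_a=\mathbb E_{Q^a}g$. Fix a label $a_0$, and let $\omega=(1-g)Q^{a_0}/(1-\varepsilon_{a_0})$.

On input $(N,\bot)$, output $(N,\bot)$ with probability $1-g(N)$. Otherwise, output $(\tilde N,\bot)$ with $\tilde N\sim\omega$. Under label $a$, these inputs contribute the measure
$$
(1-\delta_0)\big[(1-g)Q^a+\varepsilon_a\omega\big]\le(1-g)Q^a .
$$
The inequality holds because $\varepsilon_a\le\kappa\delta_0$ and $\omega\le(1-g)Q^a/(\kappa(1-\delta_0))$. Its right-hand side is the target law restricted to $\{Y'=\bot\}$.

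Subtracting this contribution from the target law thus leaves a nonnegative measure of mass $\delta_0$. On input $(N,a)$, sample from that measure, normalized. ∎

### B.6 Summaries of Subtrees

Let $V_v$ be the union of the bags in $T_v$, and let $\mathbf F_v$ be the tuple of all features in $V_v$. The *profile* of $y\in V_v$ at $v$ is the vector $(\min\{\rho(y,x),k+1\})_{x\in B_v}$. Every path leaving $V_v$ passes through $B_v$. Hence, for each $x\notin V_v$, the profile of $y$ determines $\min\{\rho(x,y),k+1\}$. In particular, it determines the profile of $y$ at every ancestor of $v$.

The *summary* $U_v^t$ lists, for each $i\in\{1,\dots,k,*\}$ and each profile, the sum of $\phi_{t,i,y}(\mathbf h_y^{(t-1)})$ over the nodes $y\in V_v$ with that profile. It lies in a product monoid with at most $2^{\bar W}$ elements, where from now on
$$
\bar W=(k+1)(k+2)^sW .
$$

Let $\Lambda$ be a level of $T$ other than the root, and let $\mathbf f^\uparrow$ denote the features strictly above $\Lambda$. The *$t$-transcript* at $\Lambda$ is $(U_v^{t'})_{v\in\Lambda,\ t'\le t}$. Together, $\mathbf f^\uparrow$ and the $t$-transcript determine:

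1. the states, through layer $t$, of all graph nodes above $\Lambda$;
2. for each $v\in\Lambda$, the states in $V_v$ through layer $t$, as functions of $\mathbf F_v$;
3. the $t$-transcript at every level closer to the root.

The first two statements follow by induction on the layer, since $U_v^t$ determines the contribution of $V_v$ to every layer-$t$ aggregate outside $V_v$. The third follows from the first by regrouping profiles.

### B.7 Eliminating the Layers

**Parameters.** Choose the least $\ell\ge1$, and then the least $r\ge\ell+2$, such that
$$
(1-\alpha)^\ell\,\frac{3b\Theta}\alpha\le m^2\kappa\delta_0,
\qquad
(1+c_0\delta_0)^{r-\ell-2}\ge\frac{b^\ell H}{c_0\delta_0}.
$$
Then $\ell=O(\log(kW/\delta))$ and $r=O(\delta^{-s}\log(kW/\delta))$. Set $R_0=Lr+1$. For $0\le t\le L$, let $\Lambda_t$ be the level of $T$ at depth $R_0-tr$. Thus $\Lambda_L$ consists of the children of the root, and the blocks at $\Lambda_{t+1}$ end on $\Lambda_t$.

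Give rate $\delta_0$ to all nodes on these levels. Choose the remaining rates block by block, from the bottom up. For the block at $u$, sum Lemma 3 over the at most $b^\ell$ nodes $w\in D_\ell$. This gives $\int_0^1\mathbb E_\theta\Gamma_u\,d\theta\le1$, so we can fix $\theta$ with $\mathbb E_\theta\Gamma_u\le1$. Later choices do not affect this bound, since $\Gamma_u$ is a function of $N_u$.

By Jensen's inequality, $\mathbb E\gamma_u\le m^2\kappa\delta_0$. Put $g_u=\min\{1,\gamma_u/m\}$, which is also a function of $N_u$. Every label has probability at least $m$, so
$$
\mathbb E[g_u\mid\tau_u=a]\le\kappa\delta_0\qquad\text{for all }a. \tag{6}
$$

**The invariant.** We show by induction on $t$ that there are probability kernels $P_t$ and $(K_v)_{v\in\Lambda_t}$ with the following property. Fix any features $\mathbf f^\uparrow$ above $\Lambda_t$ and any labels $(\tau_v)_{v\in\Lambda_t}$, and run this experiment:

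1. Independently for $v\in\Lambda_t$, draw $O_v$ from its law given $\tau_v$.
2. Draw $Z\sim P_t(\cdot\mid\mathbf f^\uparrow,(O_v)_{v\in\Lambda_t})$.
3. Independently for $v\in\Lambda_t$, draw $\mathbf F_v\sim K_v(\cdot\mid Z,\tau_v)$.

*Then $(\mathbf F_v)_v$ has its true conditional law given $(\tau_v)_v$. Moreover, the $t$-transcript at $\Lambda_t$, on input $(\mathbf f^\uparrow,(\mathbf F_v)_v)$, is almost surely a fixed function of $Z$.*

We do not require the features inside $O_v$ to agree with $\mathbf F_v$. For $t=0$, the transcript is empty, so we take $Z$ constant and let $K_v$ be the true conditional law of $\mathbf F_v$.

**The inductive step.** Assume the invariant for some $t<L$. Fix the features above $\Lambda_{t+1}$ and the labels on $\Lambda_{t+1}$. Below, $u$ ranges over $\Lambda_{t+1}$.

Draw from the true model the labels in each block, the features of $u$ and of the interior, and the interior survey entries. Then run the experiment for $\Lambda_t$. By the invariant, the resulting features $(\mathbf F_u)_u$ have their true conditional law. Also, the pairs $(f_u,N_u)$ are independent and have their true laws given $\tau_u$.

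Let $\mathcal G$ consist of the fixed features, all pairs $(f_u,N_u)$, and $Z$. The variable $Z$ was drawn from the rest of $\mathcal G$ with fresh randomness, so it carries no further information about the labels. Consequently, given $\mathcal G$:

- different blocks are independent;
- the labels in the block at $u$ follow the matrices $\hat M_v$, starting from $\tau_u$;
- each $\mathbf F_v$, for $v\in\Lambda_t$, is drawn independently from $K_v(\cdot\mid Z,\tau_v)$.

By Section B.6, $\mathcal G$ determines the $t$-transcript at $\Lambda_{t+1}$. By the same section, $U_u^{t+1}$ is the sum of a term determined by $\mathcal G$ and, for each $v\in\Lambda_t\cap T_u$, a term determined by $\mathcal G$ and $\mathbf F_v$.

Let $\mu_u^a$ be the law of this sum when the chain in the block starts from $a$. Adding a fixed term does not increase $\ell^1$ distances, so Lemma 2 gives $\|\mu_u^a-\mu_u^{a'}\|\le\gamma_u$. There are at most $1/m$ labels, so the pointwise minimum $\min_a\mu_u^a$ has mass at least $1-g_u$. We can therefore write
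$$
\mu_u^a=(1-g_u)\,\mu_u^{\bot}+g_u\,\tilde\mu_u^a ,
$$
where the probability measures $\mu_u^\bot$ and $\tilde\mu_u^a$ are determined by $\mathcal G$, and $\mu_u^\bot$ does not depend on $a$.

It follows that the joint law of $\mathcal G$, $(U_u^{t+1})_u$ and $(\mathbf F_u)_u$ can also be generated in this order:

1. Independently for each $u$, draw $(f_u,N_u)$ given $\tau_u$. Set $Y_u'=\tau_u$ with probability $g_u(N_u)$, and $Y_u'=\bot$ otherwise.
2. Draw $Z$ from $P_t$. Then draw each $U_u^{t+1}$ from $\mu_u^\bot$ if $Y_u'=\bot$, and from $\tilde\mu_u^{Y_u'}$ otherwise. Put $Z'=(\mathcal G,(U_u^{t+1})_u)$.
3. Independently for each $u$, draw $\mathbf F_u$ from its conditional law given $\mathcal G$, $U_u^{t+1}$ and $\tau_u$.

By (1), (6) and Lemma 4, a pair with the law of $(N_u,Y_u')$ can be generated from $(N_u,Y_u)$ without knowing $\tau_u$. The feature $f_u$ is independent of these variables given $\tau_u$, and is passed on unchanged. Thus steps 1 and 2 can be carried out from the fixed features and $(O_u)_u$ alone, which defines $P_{t+1}$. Step 3 defines the kernels $K_u$, extended arbitrarily to events of probability zero. Finally, $Z'$ determines the $(t+1)$-transcript at $\Lambda_{t+1}$. This proves the invariant for $t+1$.

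**Conclusion.** The simulator reads the features $\mathbf f^\uparrow$ of the root bag, and forms the observations $(O_v)_{v\in\Lambda_L}$ from its input. It draws $Z$ from $P_L$, extracts the $L$-transcript, and computes the final state of $o$ as in Section B.6.

Condition on the labels of the root bag and of $\Lambda_L$, and on $\mathbf f^\uparrow$. The observations then have the law used in step 1 of the invariant. The simulated transcript therefore has the same conditional law as the true transcript. Hence $(\sigma_o,\tilde{\mathbf h})$ and $(\sigma_o,\mathbf h_o^{(L)})$ have the same law. The simulator uses only bags of depth at most $R_0=Lr+1$, which is at most $R$ for a suitable constant $C$. ∎

## C Proof of Theorem 2

The construction follows the large-alphabet examples of [13], and the survey bound follows the method of [14].

Take the complete $b$-ary tree of height $h$, with $b=400$, $q=10^7$ and $\lambda=1/25$. The root is the target, and has a uniform label. Each child copies the label of its parent with probability $\lambda$, and otherwise draws a uniform label. Leaves show their labels, and all other features are blank. This is a $(401,q,(1-\lambda)/q)$-task.

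**An accurate network.** The estimate at a leaf is its label. If exactly one label occurs at least twice among the estimates of a node's children, then this label is the estimate at that node. Otherwise, its estimate is $\bot$.

Suppose that the estimates of the children are correct with probability at least $0.99$. Given the parent's label, they are independent, and each equals that label with probability at least $0.0396$. Fewer than two do so with probability at most $17e^{-15}<0.001$. By symmetry, each wrong label has probability at most $1/(q-1)$. Some wrong label is therefore repeated with probability at most $\binom{400}2/(q-1)<0.008$. By induction, the estimate at the root has accuracy at least $0.99$.

Let $j=h/L$. An estimate takes $24$ bits, and we have $24b^j\le W$ and $j\le k$. In layer $t$, each node of height $(t-1)j$ writes its estimate into the slot given by its position below its $j$-th ancestor. All other nodes send zero. A node of height $tj$ then reads the estimates of all its descendants $j$ levels below from its hop-$j$ aggregate, and computes its own estimate. This is an $(L,k,W)$-network.

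**A sparse survey is uninformative.** For an observation $O$ of a uniform label $\sigma$, let
$$
e(a)=q\Pr(\sigma=a\mid O)-1,\qquad |e|^2=\frac1q\sum_ae(a)^2 .
$$
Let $\chi_i$ be the value of $\mathbb E|e|^2$ for a survey of the first $i$ levels strictly below a node, so that $\chi_0=0$. Including the node's own survey entry gives a value $\chi_i^+\le\chi_i+\delta q$.

Let $e_1,\dots,e_b$ be the vectors of the children, including their own survey entries. Let $\mathbb E_0$ denote expectation under the product of the marginal laws of their observations. Under $\mathbb E_0$, these vectors are independent, centered and bounded. The likelihood of the parent's label is the entrywise product
$$
\mathcal L=\prod_l(1+\lambda e_l)=1+\lambda\sum_le_l+O(P),\qquad P=\sum_{l<l'}|e_l||e_{l'}| .
$$
Its average $\bar{\mathcal L}$ over the labels is $1+O(P)$, and is at least $(1-\lambda)^b$. Since $\mathbb E_0P^2=O((\chi_i^+)^2)$, Cauchy–Schwarz gives
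$$
\chi_{i+1}=\mathbb E_0\frac{|\mathcal L-\bar{\mathcal L}|^2}{\bar{\mathcal L}}\le b\lambda^2\chi_i^++O\big((\chi_i^+)^{3/2}\big).
$$

As $b\lambda^2=0.64$, there is an $\varepsilon_0>0$ such that $\chi_{i+1}\le\frac34\chi_i^+$ whenever $\chi_i^+\le\varepsilon_0$. If $4\delta q\le\varepsilon_0$, induction gives $\chi_i\le3\delta q$ for all $i$. The best accuracy from the survey is thus at most
$$
\frac{1+\mathbb E\max_a e(a)}q\le\frac1q+\sqrt{3\delta},
$$
which is below $0.01$ for all sufficiently small $\delta$. The features within distance $h-1$ are blank, so they add nothing. ∎

## D Proof of Theorem 3

**Part (a).** Appending a $p$-survey to the features gives another $(\Delta,q,\eta)$-task. The union of this survey and an independent $\delta$-survey is a survey of rate at most $\min\{1,p+\delta\}$, and knowing which of the two revealed a label adds no information. Since $\mathrm{Loc}_R$ is nondecreasing, Theorem 1 gives
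$$
\mathrm{SP}(p)\le\mathrm{Loc}_R(\min\{1,p+\delta\}). \tag{7}
$$
The function $\mathrm{SP}$ is a supremum of polynomials, and hence measurable. The integral in the statement is at most
$$
\int_0^1\big[\mathrm{Loc}_R(\min\{1,p+\delta\})-\mathrm{Loc}_R(p)\big]\,dp
=\delta\,\mathrm{Loc}_R(1)-\int_0^\delta\mathrm{Loc}_R(p)\,dp\le\delta .
$$

**Part (b).** Fix $p<1$ and a small $\delta>0$. The radius in Theorem 1 is $o(h)$, and hence eventually smaller than $h$. By (7), $\limsup_h\mathrm{SP}(p)\le A(p+\delta)$. The function $A$ is nondecreasing, so it is continuous outside a countable set. At every continuity point, letting $\delta\to0$ gives $\limsup_h\mathrm{SP}(p)\le A(p)$.

Conversely, choose $j$ with $\mathrm{Loc}_j(p)\ge A(p)-\varepsilon$. Give each node within distance $j$ of the root its own message slot. With $k=1$, $j$ layers forward all inputs in this ball to the root, which applies the optimal decision rule. The depth and width are independent of $h$, and so are eventually below $L$ and $W$. Hence $\liminf_h\mathrm{SP}(p)\ge A(p)-\varepsilon$ for every $\varepsilon>0$. ∎
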